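# A short proof of local quadratic convergence of a regularized Newton method for monotone equations under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Yuan showed that a regularized Newton method with correction for monotone nonlinear equations converges quadratically when started near a solution around which the Jacobian is Lipschitz continuous and a local error bound holds. In this paper, we give a shorter, self-contained proof under the same assumptions. We surround each iterate by a ball whose radius is a fixed multiple of its residual, and show that these balls are nested. This one fact keeps the iterates in the region where the assumptions hold, produces their limit and bounds their error. No series is summed, and no recurrence for the distance to the solution set is needed.

**Keywords:** monotone nonlinear equations; regularized Newton method; local error bound; quadratic convergence; nested balls

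**AMS Subject Classification:** 65H10; 65K05; 90C30

## 1. Introduction

This paper is concerned with the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is continuously differentiable and monotone:

$$(F(y)-F(x))^{\mathrm T}(y-x)\ge 0\quad \forall x,y\in R^n. \tag{2}$$

We write $J(x)$ for the Jacobian, $X^*$ for the solution set, $\|\cdot\|$ for the 2-norm and $N(x,r)$ for the closed ball with centre $x$ and radius $r$.

When the Jacobian is singular, the Newton step need not exist. The method of Fan and Yuan [3] therefore shifts the Jacobian, and then uses the shifted matrix a second time to correct the step. At a point $x$ with $F(x)\neq0$, it sets $\lambda=\|F(x)\|$ and computes $d$, $s$ and the next point $x^+$ from

$$(J(x)+\lambda I)d=-F(x), \tag{3}$$

$$(J(x)+\lambda I)s=-F(x)+\lambda d,\qquad x^+=x+s. \tag{4}$$

If $F(x)=0$, we put $d=s=0$ and $x^+=x$. The iteration is $x_{k+1}=x_k^+$. The main result of [3], Theorem 2.6, is that $\{x_k\}$ converges locally quadratically to a solution if the Jacobian is Lipschitz continuous and a local error bound holds. The solutions need not be isolated.

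Results of this kind were obtained earlier by Yamashita and Fukushima [10] for the Levenberg–Marquardt method, by Li *et al.* [6] for convex minimization, and by Fischer [4] in an abstract framework. Their common difficulty is that the limit is not known in advance, so the iterates might leave the neighbourhood in which the assumptions hold. After bounding the step, the proof in [3] deals with this in three stages. It derives a recurrence for $\operatorname{dist}(x_k,X^*)$, provided that two consecutive iterates lie in a smaller neighbourhood. It verifies this proviso by an induction that sums doubly exponential bounds. Finally, it bounds the distance by the step, which gives a rate for the steps.

Other analyses work with the residual. Facchinei *et al.* [2] bound the step by a multiple of the residual, and the linearized residual by a multiple of its square. Lee and Wright [5] treat regularized Newton-like methods for generalized equations. They assume the error bound on a whole sublevel set of the residual, and obtain the limit by summing the steps. The shortest route we know of to the theorem of [3] combines the one-step estimates of that paper with an argument that Roubal [9, Lemma 3.1 and Theorem 3.2] gives for a different method. It still needs an induction on partial sums to confine the iterates, and a second summation to prove the Cauchy property and bound the error.

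We will replace all of these stages by the inclusion

$$B(x^+)\subset B(x),$$

where $B(x)$ is a ball about $x$ with radius proportional to $\|F(x)\|$. The ball $B(x)$ also contains the solution nearest to $x$ and the point $x^+$, which are the only other points at which $F$ is evaluated in the analysis of a step. Hence the hypothesis that $B(x)$ lies in a fixed neighbourhood justifies every estimate, and passes automatically to $x^+$. The limit is the common point of the balls.

The ingredients are classical. Our comparison of $d$ with the nearest solution and our estimate of $F(x^+)$ are those of [3], expressed in terms of the residual. The last line of the proof, which turns a rate for residuals into a rate for iterates, is as in [9]. Nesting of balls amounts to the inequality used in Caristi's fixed point theorem [1] and in majorant proofs of the Kantorovich theorem [7]; see also Pták [8]. Our contribution is to use it as the only invariant in the analysis of (3)–(4). No result from these papers is assumed.

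Section 2 contains the whole proof. In Section 3, we apply it to a globalized algorithm. Section 4 gives some final remarks.

## 2. Local convergence analysis by nested balls

We fix a solution $x^*\in X^*$ and a radius $b_1>0$, and make the assumptions of [3].

**Assumption 2.1** (a) *$F$ is continuously differentiable and satisfies (2).*

(b) *For some $L_1>0$, we have $\|J(y)-J(x)\|\le L_1\|y-x\|$ for all $x,y\in N(x^*,b_1)$.*

**Assumption 2.2** *For some $c_1>0$,*

$$c_1\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\forall x\in N(x^*,b_1). \tag{5}$$

Putting $y=x+tv$ in (2), dividing by $t^2$ and letting $t\to0$ gives $v^{\mathrm T}J(x)v\ge0$. Thus $\lambda\|v\|^2\le v^{\mathrm T}(J(x)+\lambda I)v$, and by the Cauchy–Schwarz inequality

$$\lambda\|v\|\le\|(J(x)+\lambda I)v\|\quad\forall v\in R^n,\ \lambda>0. \tag{6}$$

In particular, (3) and (4) have unique solutions. Integrating $J$ along a segment gives

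$$\|F(y)-F(x)-J(x)(y-x)\|\le L_1\|y-x\|^2\quad\forall x,y\in N(x^*,b_1). \tag{7}$$

Also, $F$ is Lipschitz continuous on $N(x^*,b_1)$ with constant $L_2$, the maximum of $\|J\|$ on that ball.

Now define

$$a=2+\frac{L_1}{c_1},\qquad b=\min\left\{b_1,\frac1{2a^2}\right\},\qquad \rho(x)=\frac{4a}{c_1}\|F(x)\|,\qquad B(x)=N(x,\rho(x)).$$

**Lemma 2.3** *Let Assumptions 2.1 and 2.2 hold. If $B(x)\subset N(x^*,b)$, then*

$$\rho(x^+)\le a^2\rho(x)^2\le\tfrac12\rho(x)\qquad\text{and}\qquad B(x^+)\subset B(x). \tag{8}$$

*Proof* The case $F(x)=0$ is trivial, so let $\lambda=\|F(x)\|>0$ and write $J=J(x)$. Dividing $F$, $L_1$ and $c_1$ by $c_1$ changes none of $d,s,a,b,\rho$. We may therefore assume that $c_1=1$, so that $a=L_1+2$ and $\rho(x)=4a\lambda$.

By (5) and the closedness of $X^*$, there is a solution $x+h$ with $\|h\|\le\lambda$. It lies in $B(x)$, so (7) gives $\|F(x)+Jh\|\le L_1\lambda^2$. From (3) and (4),

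$$(J+\lambda I)(d-h)=-(F(x)+Jh)-\lambda h,\qquad (J+\lambda I)(s-d)=\lambda d.$$

Applying (6) to these equations, we get $\|d-h\|\le(L_1+1)\lambda$ and $\|s-d\|\le\|d\|$. Hence

$$\|s-d\|\le\|d\|\le a\lambda,\qquad \|s\|\le 2a\lambda=\tfrac12\rho(x). \tag{9}$$

Thus $x^+$ also lies in $B(x)$. Since $F(x)+Js=\lambda(d-s)$ by (4), it follows from (7) and (9) that

$$\|F(x^+)\|\le\lambda\|s-d\|+L_1\|s\|^2\le(a+4L_1a^2)\lambda^2\le4a^3\lambda^2.$$

Multiplying by $4a$ gives $\rho(x^+)\le a^2\rho(x)^2$. This is at most $\frac12\rho(x)$, because $B(x)\subset N(x^*,b)$ forces $\rho(x)\le b\le 1/(2a^2)$. Together with (9), this yields $\|s\|+\rho(x^+)\le\rho(x)$, that is, $B(x^+)\subset B(x)$. ∎

**Theorem 2.4** *Let Assumptions 2.1 and 2.2 hold. If $x_0$ is sufficiently close to $x^*$, then the iterates $x_{k+1}=x_k^+$ converge Q-quadratically to a solution $\hat x$ of (1). More precisely, whenever $B(x_0)\subset N(x^*,b)$, they converge to some $\hat x\in X^*$ and*

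$$\|x_{k+1}-\hat x\|\le\left(\frac{4a^2L_2}{c_1}\right)^2\|x_k-\hat x\|^2\quad\forall k\ge0. \tag{10}$$

*Proof* Since $\rho$ is continuous and $\rho(x^*)=0$, the inclusion $B(x_0)\subset N(x^*,b)$ holds for all $x_0$ near $x^*$. Given this inclusion, repeated use of Lemma 2.3 shows that

$$N(x^*,b)\supset B(x_0)\supset B(x_1)\supset\cdots\qquad\text{and}\qquad\rho(x_k)\to0.$$

These compact balls have a common point $\hat x$, so $\|x_k-\hat x\|\le\rho(x_k)$ for every $k$. Hence $x_k\to\hat x$, and $F(\hat x)=0$ by continuity. Finally, (8) and $\|F(x_k)\|\le L_2\|x_k-\hat x\|$ give

$$\|x_{k+1}-\hat x\|\le\rho(x_{k+1})\le a^2\rho(x_k)^2\le\left(\frac{4a^2L_2}{c_1}\right)^2\|x_k-\hat x\|^2.\qquad∎$$

This completes the proof of [3, Theorem 2.6]. Two comments relate our statement to the wording used there.

First, the argument in [3] ends with the estimate $\|s_{k+1}\|=O(\|s_k\|^2)$ for the steps $s_k=x_{k+1}-x_k$. This follows from (10), since $\|s_k\|$ differs from $\|x_k-\hat x\|$ by at most $\|x_{k+1}-\hat x\|$.

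Second, the statement in [3] asks that $x_0$ be close to $X^*$, while its proof takes $x_0$ close to $x^*$, as we do. This is the necessary reading, because the assumptions concern only a neighbourhood of $x^*$. For example, $F(x)=\max\{x,0\}^2$ on $R$ satisfies them with $x^*=-1$ and $b_1=1/2$. Yet for every $x>0$, however close to $X^*=(-\infty,0]$,

$$x^+=\frac{x^2+2x+2}{(x+2)^2}\,x\ge\frac x2,$$

which rules out quadratic convergence to a solution.

## 3. Application to a globalized algorithm

Algorithm 1 of [3] fixes $\eta\in(0,1)$ and takes $x_{k+1}=x_k^+$ whenever

$$\|F(x_k^+)\|\le\eta\|F(x_k)\|. \tag{11}$$

Otherwise, it performs a line search along a Levenberg–Marquardt direction. Since the hypothesis of Lemma 2.3 involves only the current point, the rate of this algorithm follows at once, whatever is done when (11) fails.

**Theorem 3.1** *Let $\{x_k\}$ be an infinite sequence such that $x_{k+1}=x_k^+$ whenever (11) holds. Suppose that it has an accumulation point $x^*\in X^*$ at which Assumptions 2.1 and 2.2 hold. Then (11) holds for all large $k$, and $\{x_k\}$ converges Q-quadratically to $x^*$.*

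*Proof* For some $k$, the point $x_k$ is so close to $x^*$ that $B(x_k)\subset N(x^*,b)$ and $a^2\rho(x_k)\le\eta$. By (8), $\rho(x_k^+)\le\eta\rho(x_k)$, which is (11). So $x_{k+1}=x_k^+$, and by (8) both conditions hold again at $x_{k+1}$. Theorem 2.4 therefore applies from $x_k$ onwards. The limit is $x^*$, because $x^*$ is an accumulation point. ∎

This may be compared with [3, Theorem 3.3], where the Jacobian is assumed to be positive definite in order to ensure that accumulation points are solutions.

## 4. Concluding remarks

We have reduced the local convergence theorem of Fan and Yuan to a single lemma about one step. Monotonicity enters only through (6), and the error bound is used once, to place a solution in $B(x)$.

After (9), the proof needs only the bounds $\|s\|\le2a\lambda$ and $\|F(x)+Js\|\le a\lambda^2$, in the scaling $c_1=1$. The uncorrected step $s=d$ satisfies them too, so Theorem 2.4 also holds for the method without correction. We have not optimized the constants, and we have not treated the trust region algorithm of [3, Section 4].
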